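# Wealth Effects in Futures Trading with Transaction Costs

Claude

*Autonomous unpublished manuscript*

**Keywords:** Transaction costs, optimal consumption and investment, decreasing absolute risk aversion, free boundary

**Mathematics Subject Classification (2020):** 91G10, 93E20, 49L25

## Abstract

An agent consumes and trades, at a proportional cost, a futures contract whose price is an arithmetic Brownian motion with positive drift. We ask which utility functions make it optimal, in every such market, to buy only when wealth has risen and to sell only when it has fallen. Among smooth utilities that satisfy the Inada conditions and a growth bound and whose risk tolerance tends to infinity, the answer is those with decreasing absolute risk aversion. For such a utility, and for every cost low enough for a position to be opened, each long position has one selling and one buying threshold of wealth. Between them the value function inherits decreasing absolute risk aversion. The thresholds are governed by a system of two ordinary differential equations, although no homotheticity is available. If absolute risk aversion increases anywhere, there is a market in which the order of buying and selling is reversed. We also prove a cube-root law for the distance between the thresholds, at wealth levels where the zero-transaction-cost position has a positive derivative.

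## 1 Introduction

Suppose an agent keeps her wealth $X(t)$ in a money market with interest rate $r>0$ and holds $Y(t)$ futures contracts with price

$$F(t)=F(0)+\alpha t+\sigma W(t), \tag{1.1}$$

where $\alpha,\sigma>0$ and $W$ is a Brownian motion. She pays $\lambda>0$ for each contract bought or sold, and she maximizes expected utility of consumption, discounted at rate $\beta>0$.

Janeček and Shreve [11] analyze this problem for power and logarithmic utility, where the optimal policy confines $Y/X$ to an interval. Between trades $Y$ is constant and only $X$ moves. Their agent therefore follows a simple rule: buy when wealth has risen enough, and sell when it has fallen enough. The rule comes from homotheticity. Yet the model makes sense for any utility, and one of the two scaling laws in [11, Section 3.2] holds for all of them. We ask which agents follow the rule.

Without transaction costs the answer is classical. Risky holdings increase with wealth if and only if absolute risk aversion is decreasing (DARA). This goes back to Arrow [1] and Pratt [18]; continuous-time versions are in Borell [3], Xia [23], and Källblad and Zariphopoulou [13]. With transaction costs the market is incomplete, and the usual arguments are not available. In an incomplete market the value function need not inherit DARA, even over one period (Roy and Wagenvoort [19]). Nor can one expect a general comparison of more and less risk-averse agents. Herdegen, Hobson and Tse [9] find, for recursive preferences, that trading boundaries need not be monotone in risk aversion.

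We show that Arrow's characterization nevertheless survives in the futures model. The utility is subject to the regularity and growth conditions of Assumption 2.1. The cost is any number in $(0,\alpha/r)$, which is exactly the range in which a position is opened. Under DARA, each position $y>0$ has two wealth thresholds $x_S(y)<x_B(y)$. The agent sells at the first and buys at the second, and between them the value function has DARA (Theorems 4.1 and 4.3). Without DARA, there is a market in which she buys at one wealth level and sells at a higher one (Theorem 4.4).

The Hamilton-Jacobi-Bellman equation of the futures model contains no derivative in $y$ inside the no-trade region. Once the shape of that region is known, the free boundary problem therefore reduces to a system of two ordinary differential equations in $y$ (Theorem 4.2). We also identify the leading term of $x_B-x_S$ as $\lambda\downarrow0$, wherever the zero-transaction-cost position has a positive derivative in wealth (Theorem 4.5).

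The main step is the inheritance of DARA. We use attained utility in place of wealth as a coordinate, because optimal trades do not change it. In this coordinate DARA becomes an inequality that involves only the value function and its first derivative. If $\beta\le r$, we prove the inequality by perturbing optimal consumption. If $\beta>r$, we prove it by a maximum principle.

The exact solutions of consumption problems with transaction costs that we know rely on power or logarithmic utility [5], [7], [10], [20], on its recursive extension [9], or on exponential utility [16]. For general utility, Soner and Touzi [21] expand the value function for small costs. Gang and Kim [8] treat general utility of terminal wealth when trading opportunities arrive at discrete random times. We know of no earlier description of the optimal boundaries for a class of non-homothetic utilities and costs that are not small. Our argument is specific to futures, and we make no claim about the stock model.

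Several of our tools have precedents. The obstacle problem for the derivative in the controlled direction appears in Dai and Yi [6]. Chen and Qian [4] combine it with partial envelopes to prove regularity for uniformly elliptic problems, whereas our equation is degenerate. Differential equations for the constants of a family of one-dimensional solutions are used by Merhi and Zervos [17] in reversible investment. Our lower bound on risk aversion for $\beta<r$ is in the spirit of Kramkov and Sîrbu [15]. The case of two futures contracts and power utility is studied in [2].

## 2 The model

We use the augmented filtration of $W$. A policy is a triple $(L,M,C)$. The cumulative purchases $L$ and sales $M$ are adapted, right-continuous and nondecreasing, with $L(0-)=M(0-)=0$. The consumption rate $C\ge0$ is progressively measurable and locally integrable. Starting from $X(0-)=x$,

$$Y=y+L-M,\qquad dX=Y\,dF-\lambda(dL+dM)+(rX-C)\,dt. \tag{2.1}$$

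The policy is admissible if $(X,Y)$ stays in the closure of $\mathcal S\triangleq\{(x,y):x>\lambda|y|\}$. From a point of $\partial\mathcal S$ no consumption can be financed [11, Section 2]. The value function is

$$v(x,y)\triangleq\sup\mathbb E\int_0^\infty e^{-\beta t}U(C(t))\,dt, \tag{2.2}$$

where $U(0)\triangleq U(0+)\geq-\infty$. The letter $k$ denotes constants that may change from line to line.

**Assumption 2.1** *The utility $U$ is in $C^2(0,\infty)$, with $U'>0$, $U''<0$, $U'(0+)=\infty$ and $U'(\infty)=0$. The risk tolerance $T\triangleq-U'/U''$ satisfies $T(c)\to\infty$ as $c\to\infty$. For some $p\in(0,1)$ we have $U(c)\le k(1+c^{1-p})$ and*

$$A(p)\triangleq\frac{\beta-r(1-p)}{p}-\frac{\alpha^2(1-p)}{2\sigma^2p^2}>0. \tag{2.3}$$

We say that $U$ has *DARA* if $T$ is nondecreasing. Positive combinations of power and logarithmic utilities are examples. Put $\delta\triangleq\beta-r$, $I\triangleq(U')^{-1}$, $\Phi\triangleq U\circ I$ and $\widetilde U(z)\triangleq\Phi(z)-zI(z)$. Then

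$$\Phi'(z)=-T(I(z)),\qquad \widetilde U'(z)=-I(z),\qquad \widetilde U''(z)=T(I(z))/z. \tag{2.4}$$

Thus DARA is equivalent to convexity of $\Phi$, and it implies that $\widetilde U''$ is decreasing.

**Remark 2.2** If $\lambda\ge\alpha/r$, an agent who starts with $y=0$ need never trade. Indeed, $G\triangleq X+\alpha Y/r$ is then nonnegative, and $dG\le(rG-C)\,dt+\sigma Y\,dW$. Hence $\int_0^\infty e^{-rt}\,\mathbb EC(t)\,dt\le x$. The deterministic plan $\mathbb EC(t)$ can be financed without futures, and by Jensen's inequality it is at least as good as $C$.

Assumption 2.1 and the condition $0<\lambda<\alpha/r$ are in force from now on. DARA is assumed only where stated.

## 3 Properties of the value function

### 3.1 Existence of optimal policies

Let $J\triangleq(\underline u,\overline u)\triangleq(U(0)/\beta,\,U(\infty)/\beta)$.

**Proposition 3.1** *The function $v$ is finite and concave on $\mathcal S$, and an optimal policy exists at every point of $\mathcal S$. For each $y$, $v(\cdot,y)$ is an increasing bijection from $(\lambda|y|,\infty)$ onto $J$ whose slope tends to zero at infinity. Moreover, $v(x,y)\ge v(x,-y)$ for $y\ge0$.*

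PROOF: Concavity follows from the linearity of (2.1). Liquidating and consuming the interest gives

$$v(x,y)\ge U\big(r(x-\lambda|y|)\big)/\beta. \tag{3.1}$$

Let $\xi(t)\triangleq\exp\{-\frac\alpha\sigma W(t)-\frac{\alpha^2}{2\sigma^2}t\}$. Itô's formula for the nonnegative process $e^{-rt}\xi X$ gives

$$\mathbb E\int_{[0,\infty)}e^{-rt}\xi\,(C\,dt+\lambda\,dL+\lambda\,dM)\le x. \tag{3.2}$$

By Hölder's inequality, $\mathbb E\int_0^\infty e^{-\beta t}C^{1-p}dt\le A(p)^{-p}x^{1-p}$. Hence $v\le k(1+x^{1-p})$. The same bound holds with a slightly smaller $p$, so the processes $U^+(C)$ are uniformly integrable under $e^{-\beta t}dt\times d\mathbb P$ when $x$ is bounded.

Take a sequence of policies, admissible at points converging to $(x,y)\in\overline{\mathcal S}$. We use Komlós' theorem and its version for increasing processes [12]: an $L^1$-bounded sequence of such processes has convex combinations that converge almost surely, at all continuity points, to an increasing process. By (3.2) and a diagonal argument, convex combinations of our policies converge in this sense, with consumption converging almost everywhere. Integration by parts in $\int Y\,dF$ and Fatou's lemma show that the limit is admissible at $(x,y)$. By uniform integrability and Fatou's lemma, its utility is at least the lower limit of the original utilities. Thus optimal policies exist, and $v(x,y)\to\underline u$ as $x\downarrow\lambda|y|$. Consuming the interest on extra wealth shows that $v$ is strictly increasing in $x$. The behavior at infinity follows from the bounds above.

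Finally, take a policy admissible at $(x,-y)$, and let $\tau$ be the first time that $Y\ge0$. The process $W-2W(\cdot\wedge\tau)$ is a Brownian motion with the same filtration. In the market that it drives, start at $(x,y)$, hold $|Y|$ before $\tau$, and hold $Y$ afterward. The noise in wealth is unchanged, the drift is no smaller, and the costs are no larger. So the same consumption is admissible. ◇

### 3.2 Required wealth

For $u\in J$ and $y\in\mathbb R$, define $w(u,y)$ by $v(w(u,y),y)=u$. This is the wealth needed to attain utility $u$ from position $y$. The function $w$ is convex and strictly increasing in $u$. Since the agent may trade at once,

$$w(u,y)>\lambda|y|,\qquad |w(u,y)-w(u,y')|\le\lambda|y-y'|. \tag{3.3}$$

Let $q^\pm\triangleq-\partial_y^\pm w$ be the marginal values of a contract, computed from the right and from the left. They are nonincreasing in $y$ and satisfy $-\lambda\le q^+\le q^-\le\lambda$. Where $v$ is differentiable, both equal $v_y/v_x$. Put

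$$y_1(u)\triangleq\sup\{y:q^-(u,y)=\lambda\},\qquad y_2(u)\triangleq\inf\{y:q^+(u,y)=-\lambda\}.$$

Then $-\infty\le y_1\le y_2\le\infty$, and $y_1<\infty$ by (3.3). Buying up to $y_1$, or selling down to $y_2$, costs no utility. We write $\hat y=\hat y(u,y)$ for the point of $[y_1(u),y_2(u)]$ nearest to $y$. The *no-trade region* is

$$NT\triangleq\{(u,y):y>0,\ q^+<\lambda,\ q^->-\lambda\}.$$

On it $\hat y=y$. We identify $(u,y)$ with the point $(w(u,y),y)$ of $\mathcal S$.

### 3.3 Hamilton-Jacobi-Bellman (HJB) equation

For $\pi>0$ define

$$K(u,\pi)\triangleq\min_{c>0}\{c+\pi(\beta u-U(c))\}=\pi\big(\beta u-\widetilde U(1/\pi)\big). \tag{3.4}$$

This function is $C^2$ and strictly concave in $\pi$, with $K_u=\beta\pi$ and $K_\pi=\beta u-\Phi(1/\pi)$. For a function $\psi(u,y)$ with $\psi_u>0$, put

$$\mathcal G\psi\triangleq K(u,\psi_u)-r\psi-\alpha y+\tfrac12\sigma^2y^2\,\psi_{uu}/\psi_u^2 .$$

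**Proposition 3.2** *(a) For each $y$, we have $\mathcal Gw(u,y)\ge0$ for almost every $u$.*

*(b) If a $C^2$ function $\psi$ touches $w$ from below at a point where $|\psi_y|<\lambda$, then $\mathcal G\psi\le0$ at that point.*

PROOF: Let $\varphi(\cdot,y)$ be the inverse of $\psi(\cdot,y)$. Then $\psi_y=-\varphi_y/\varphi_x$ and

$$\varphi_x\,\mathcal G\psi=\mathcal L\varphi\triangleq\beta\varphi-(rx+\alpha y)\varphi_x-\tfrac12\sigma^2y^2\varphi_{xx}-\widetilde U(\varphi_x).$$

We argue from the dynamic programming principle, as in [20]. Policies with constant consumption and no trading give $\mathcal L\varphi\ge0$ whenever $\varphi$ touches $v(\cdot,y)$ from below. A concave function has a second-order expansion almost everywhere, so (a) follows.

For (b), suppose $\mathcal L\varphi>0$ at the point of contact. Adding a quartic term, we obtain a small ball around it and an $\varepsilon>0$ such that $\mathcal L\varphi\ge\varepsilon$ and $|\varphi_y|\le\lambda\varphi_x$ in the ball, and $\varphi\ge v+\varepsilon$ on its boundary. Follow an optimal policy until it leaves the ball or until time 1. If it leaves by a jump, interrupt the trade at the boundary; this does not lower $v$. Itô's formula gives $\varphi\ge v+\varepsilon e^{-\beta}$ at the center, a contradiction. ◇

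### 3.4 Zero transaction cost

Let $v_0(x)$ be the value function for $\lambda=0$. By [14, Section 3.9], an optimal policy exists, $v_0$ is $C^2$ with $v_0''<0$, and $v_0$ solves its HJB equation. With $R_0\triangleq-v_0''/v_0'$, the optimal position is $\bar y(x)\triangleq\alpha/(\sigma^2R_0(x))$, and the equation reads

$$K(v_0,1/v_0')-rx=\tfrac12\alpha\,\bar y(x). \tag{3.5}$$

In particular, $\bar y$ is $C^1$.

**Lemma 3.3** *For $x>0$ and $y\in\mathbb R$, $v(x,y)\to v_0(x)$ as $\lambda\downarrow0$.*

PROOF: Clearly $v\le v_0$. Let $(Y_0,C_0)$ be optimal without costs from wealth $x-3\eta$. Choose bounded piecewise constant processes $Y_n$ such that $\int e^{-rt}(Y_n-Y_0)\,dF\to0$ uniformly on $[0,t_0]$ in probability. Hold $Y_n$ and consume $C_0+r\eta$ until time $t_0$, or until this integral reaches $-\eta$. Then liquidate and consume $r\eta$. For fixed $n$ and small $\lambda$ the total cost is less than $\eta$, so the policy is admissible. Its running utility is at least $U(r\eta)$. Letting $n$ and $t_0$ tend to infinity, Fatou's lemma gives $\liminf v(x,y)\ge v_0(x-3\eta)$. ◇

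## 4 Main results

The proofs of the theorems in this section are given in Section 5.

### 4.1 Decreasing absolute risk aversion

**Theorem 4.1 (Thresholds)** *Suppose $U$ has DARA. Then $v\in C^1(\mathcal S)$, and the functions $y_1$ and $y_2$ are positive and nondecreasing. For each $y>0$ there are numbers $\lambda y<x_S(y)<x_B(y)<\infty$ with the following properties.*

*(i) The ratio $v_y/v_x$ is nondecreasing in $x$. It equals $-\lambda$ exactly when $x\le x_S(y)$, and it equals $\lambda$ exactly when $x\ge x_B(y)$.*

*(ii) On $(x_S(y),x_B(y))$ the function $v(\cdot,y)$ is $C^3$, and $-v_{xx}/v_x$ is nonincreasing.*

Write $u_S(y)$ and $u_B(y)$ for the values of $v(\cdot,y)$ at the two thresholds, and put

$$\Gamma(u,f,\pi,y)\triangleq\frac{2\pi^2}{\sigma^2y^2}\big(\alpha y+rf-K(u,\pi)\big). \tag{4.1}$$

Fix $(u_0,y_0)\in NT$. Let $f(u;y,\gamma)$ solve the ordinary differential equation $f_{uu}=\Gamma(u,f,f_u,y)$ with $(f,f_u)=\gamma$ at $u=u_0$. For $\eta\in\mathbb R^2$ let $Q\triangleq-f_y-\eta\cdot\nabla_\gamma f$. Consider the following four equations for $(\eta,a,b)$:

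$$Q(a)=-\lambda,\qquad Q(b)=\lambda,\qquad Q_u(a)=Q_u(b)=0. \tag{4.2}$$

**Theorem 4.2 (Reduction to ordinary differential equations)** *Suppose $U$ has DARA, and let $\gamma(y)\triangleq(w,w_u)(u_0,y)$. For $y$ near $y_0$, we have $w(\cdot,y)=f(\cdot\,;y,\gamma(y))$ on $[u_S(y),u_B(y)]$, and $(\gamma',u_S,u_B)$ is a nonsingular solution of (4.2). Thus (4.2) locally defines $C^1$ functions $\eta,a,b$ of $(y,\gamma)$, and*

$$\gamma'(y)=\eta(y,\gamma(y)),\qquad u_S(y)=a(y,\gamma(y)),\qquad u_B(y)=b(y,\gamma(y)). \tag{4.3}$$

*The thresholds $x_S$ and $x_B$ are $C^1$, and $v$ is $C^2$ in $NT$ up to these two curves.*

By continuing (4.3) and moving the reference level $u_0$ as needed, one recovers all of $v$ from the data at a single position. We do not give the initial value $\gamma(y_0)$ in closed form.

**Theorem 4.3 (Optimal policy)** *Suppose $U$ has DARA. From any point of $\mathcal S$, every optimal policy consumes $C=I(v_x(X,Y))$ for almost every $t$, and satisfies*

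$$Y(t)>0,\qquad x_S(Y(t))\le X(t)\le x_B(Y(t))\qquad\forall t\ge0.$$

*The process $L$ increases only when $X=x_B(Y)$, and $M$ increases only when $X=x_S(Y)$.*

### 4.2 Necessity and small costs

**Theorem 4.4 (Necessity of DARA)** *Suppose $U$ does not have DARA, and let $\beta=r$. There is a $\kappa\in(0,1)$ such that, for all sufficiently small $\varepsilon>0$, the market*

$$\alpha=\sigma^2=\varepsilon,\qquad\lambda=\kappa\varepsilon/r$$

*has utility levels $u'<u''$ with $y_1(u')>y_2(u'')$.*

An agent whose position lies between these two numbers buys at one wealth level and sells at a higher one. So, under Assumption 2.1, the order of buying and selling in Theorem 4.1 holds in every market if and only if $U$ has DARA.

**Theorem 4.5 (Small costs)** *Suppose $U$ has DARA. Let $\bar x>0$ satisfy $\bar y'(\bar x)>0$, and put $y=\bar y(\bar x)$. As $\lambda\downarrow0$, both $x_S(y)$ and $x_B(y)$ converge to $\bar x$, and*

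$$x_B(y)-x_S(y)\sim y\left(\frac{12\,\sigma^2\lambda}{\alpha\,\bar y'(\bar x)}\right)^{1/3}. \tag{4.4}$$

**Remark 4.6** For constant relative risk aversion $p$ we have $\bar y(x)=\bar\theta x$ with $\bar\theta=\alpha/(\sigma^2p)$. The relative width in (4.4) is then $2(3\lambda\bar\theta/2p)^{1/3}$, in agreement with [11, (4.21)]. In general, (4.4) has the form predicted by the asymptotic analyses in [21] and [22]. Here it is proved for the boundaries of the exact problem.

## 5 Proofs

### 5.1 Regularity estimates

This subsection does not use DARA.

**Lemma 5.1** *For every $u\in J$, $y_2(u)>0$.*

PROOF: Suppose $y_2(u_0)\le0$, and put $w_0=w(u_0,0)$. By (3.3) and the last assertion of Proposition 3.1, $w(u_0,y)=w_0+\lambda|y|$.

Let $D$ be the subdifferential of $w$ at $(u_0,0)$. Its projection on the second coordinate is $[-\lambda,\lambda]$, so the points $(\pi,\eta)\in D$ with $|\eta|<\lambda$ are dense in $D$. Affine test functions in Proposition 3.2(b) give $K(u_0,\pi)\le rw_0$ on $D$. Proposition 3.2(a) with $y=0$ gives the opposite inequality at both one-sided derivatives of $w(\cdot,0)$ at $u_0$. Since $K$ is strictly concave in $\pi$, these derivatives have a common value $\pi_0$, and $K(u_0,\pi_0)=rw_0$. It follows that the one-sided $u$-derivatives of $w$ tend to $\pi_0$ as $(u,y)\to(u_0,0)$.

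For $y>0$ every subgradient at $(u_0,y)$ belongs to $D$, because $w(u_0,\cdot)$ is affine on $[0,\infty)$. Hence $w_u(u_0,y)=\pi_0$. Choose a side of $u_0$ on which $K_\pi(u_0,\pi_0)(w_u-\pi_0)\le0$. On that side, near $(u_0,0)$, concavity of $K$ gives

$$K(u,w_u)-rw\le k|u-u_0|.$$

By Proposition 3.2(a), $w_{uu}/w_u^2\ge\alpha/(\sigma^2y)$ almost everywhere on an adjacent interval of length $\alpha y/(2k)$. Across this interval the monotone function $1/w_u$ changes by at least $\alpha^2/(2k\sigma^2)$. This is impossible as $y\downarrow0$. ◇

For $y>0$ we use the notation

$$\begin{gathered}s=\sigma^2y^2,\qquad z=1/w_u,\qquad c=I(z),\qquad \mu=\Phi(z)-\beta u,\\ R=-z_u,\qquad \rho=\frac2s\big(\alpha y+rw-K(u,w_u)\big).\end{gathered} \tag{5.1}$$

In the original variables, $z=v_x$ and $R=-v_{xx}/v_x\ge0$. We have $K=c-\mu/z$ and $K_\pi=-\mu$. Proposition 3.2(a) says that $R\ge\rho$ almost everywhere.

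**Lemma 5.2** *On $J\times(0,\infty)$ the derivative $w_u$ exists, is continuous, and is locally Lipschitz in $u$. For each $y>0$ and almost every $u$,*

$$R(u,y)=\rho(u,\hat y), \tag{5.2}$$

$$\begin{aligned}\sigma^2y\rho\le\sigma^2yR&\le\alpha-r\lambda&&\text{if }y\le y_1(u),\\ \sigma^2yR\ge\sigma^2y\rho&\ge\alpha+r\lambda&&\text{if }y\ge y_2(u).\end{aligned} \tag{5.3}$$

PROOF: If $w(u,y')+\lambda|y'-y|=w(u,y)$, then $y'$ lies between $y$ and $\hat y(u,y)$. Such $y'$ are positive by Lemma 5.1, and they are locally bounded by (3.3). Taking limits in this relation shows that $\hat y$ maps compact subsets of $J\times(0,\infty)$ into compact subsets of $(0,\infty)$.

Fix $y>0$ and define the convex functions

$$w_n(u)\triangleq\min_{y'}\Big\{w(u,y')+\lambda\sqrt{(y'-y)^2+n^{-2}}\Big\}.$$

They converge uniformly to $w(\cdot,y)$. The minimizer $y^n(u)$ lies in $[y_1(u),y_2(u)]$, because the penalty has slope strictly between $-\lambda$ and $\lambda$. If $u_n\to u$, every limit point of $y^n(u_n)$ satisfies the relation above. Hence $y^n(u)\to\hat y(u,y)$. Moreover, for large $n$, $y^n$ stays in a compact subset of $(0,\infty)$ when $u$ ranges over a compact interval.

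If $\psi(u)$ touches $w_n$ from below, then $\psi$ minus the penalty touches $w$ from below at $(u,y^n(u))$. Proposition 3.2(b) gives $\psi''\le k$, locally uniformly in $u$ and uniformly for large $n$. Thus $w_n-ku^2/2$ is locally concave, and so is $w(\cdot,y)-ku^2/2$. Therefore $w_u$ exists and is locally Lipschitz in $u$. It is jointly continuous because $w$ is convex.

The same test functions now give $w_n''\le(w_u^2\rho)(u,y^n(u))$ almost everywhere. By bounded convergence,

$$w_{uu}(u,y)\le(w_u^2\rho)(u,\hat y)\quad\text{a.e.}$$

For fixed $y'>0$, consider the set of $u$ on which $|w(u,y)-w(u,y')|=\lambda|y-y'|$. By (3.3) the first $u$-derivatives of the two functions agree on this set, and so their second derivatives agree almost everywhere on it. In particular $w_u(u,\hat y)=w_u(u,y)$, and hence $R(u,y)\le\rho(u,\hat y)$. Proposition 3.2(a) gives $R(u,y)\ge\rho(u,y')$ almost everywhere on the set. Taking $y'=y$ and all rational $y'$, we obtain (5.2). We also obtain, for almost every $u$, that $\rho(u,\cdot)$ is maximized over $(0,y_1]$ at $y_1$ if $y\le y_1$, and over $[y_2,\infty)$ at $y_2$ if $y\ge y_2$.

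On these two intervals $z$ is constant, and $\frac12\sigma^2y^2\rho$ is affine in $y$ with slopes $\alpha-r\lambda$ and $\alpha+r\lambda$, respectively. The first-order conditions at the endpoints are

$$\sigma^2y_1\rho(u,y_1)\le\alpha-r\lambda,\qquad\sigma^2y_2\rho(u,y_2)\ge\alpha+r\lambda.$$

The first gives the first line of (5.3). The second gives the second line, since $\sigma^2y^2\rho-(\alpha+r\lambda)y$ increases on $[y_2,\infty)$. ◇

**Lemma 5.3** *Let $q$ be $q^+$ or $q^-$, and put $\Delta\triangleq\sigma^2y\rho-\alpha+rq$. For $y>0$, the function $q(\cdot,y)$ is locally $C^{1,1}$, with bounds locally uniform in $y$. The corresponding one-sided derivatives satisfy*

$$\partial_y^\pm w_u=-q_u,\qquad \tfrac s2\,\partial_y^\pm\rho=-\Delta-\mu q_u. \tag{5.4}$$

*Furthermore,*

$$\tfrac s2(z^2q_u)_u-\mu q_u=\Delta\quad\text{where }|q|<\lambda, \tag{5.5}$$

$$\Delta\le0\ \text{ where }q=\lambda,\qquad\Delta\ge0\ \text{ where }q=-\lambda. \tag{5.6}$$

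PROOF: Let $d=w(\cdot,y+h)-w(\cdot,y)$, so that $|d|\le\lambda|h|$. By (5.2),

$$w_{uu}(u,y)=\Gamma\big(u,w(u,\hat y),w_u(u,y),\hat y\big).$$

Since $\hat y$ is 1-Lipschitz in $y$, we have $|d''|\le k(|h|+|d'|)$ on compact intervals. The mean value theorem gives a point where $|d'|\le k|h|$. Gronwall's inequality then gives $|d'|+|d''|\le k|h|$ throughout. Hence $-d/h\to q$ locally in $C^1$ as $h\to0$ from the relevant side, with bounded second derivatives. This proves the regularity and the first identity in (5.4). The second follows from (5.1).

Let $E$ be the set $\{u:y_1\le y<y_2\}$ if $q=q^+$, and $\{u:y_1<y\le y_2\}$ if $q=q^-$. Take $h\to0$ along a sequence. For almost every $u\in E$, the equation $-z_u=\rho$ holds at $y$ and eventually at $y+h$. Since $\partial_y^\pm z=z^2q_u$, bounded convergence gives $(z^2q_u)_u=-\partial_y^\pm\rho$ almost everywhere on $E$. This is the equation in (5.5). The set $E$ contains the open set $\{|q|<\lambda\}$, where the equation then holds classically.

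Suppose $q(u_0)=\lambda$ and $\Delta(u_0)>0$. Near $u_0$ we have $q>-\lambda$ and $\Delta>0$. By (5.3), almost every nearby $u$ has $y>y_1(u)$, and so belongs to $E$. Since $q_u(u_0)=0$, the equation makes $u_0$ a strict local minimum of $q$. This contradicts $q\le\lambda$. The other half of (5.6) follows in the same way from the second line of (5.3). ◇

In particular, the sections of $NT$ at fixed $y$ are open, and $R=\rho$ on them. Differentiating the definition of $\rho$ in $u$, we obtain

$$\frac s2R_u=\frac{P-\delta}{z}\quad\text{on }NT,\qquad\text{where }P\triangleq\frac{\mu\rho}z. \tag{5.7}$$

### 5.2 Inheritance of DARA

**Proposition 5.4** *Suppose $U$ has DARA. Then*

$$P\le\delta\ \text{ on }NT,\qquad\mu^+\rho/z\le\delta^+\ \text{ on }J\times(0,\infty). \tag{5.8}$$

*Consequently $R_u\le0$ on $NT$.*

PROOF: Fix $(u,y)$ with $y>0$, and let $x=w(u,y)$. Let $C$ be optimal from $(x,y)$, and put $Z(t)=U'(C(t))$. Extra wealth $\varepsilon$ finances extra consumption $\varepsilon g(t)$ for any deterministic $g\ge0$ with $\int_0^\infty e^{-rt}g\,dt=1$. Letting $\varepsilon\downarrow0$ gives $\int_0^\infty e^{-\beta t}g\,\mathbb EZ\,dt\le z$. Thus $\mathbb EZ(t)\le ze^{\delta t}$ for almost every $t$. The same argument shows that optimal consumption from any point of $\mathcal S$ is positive almost everywhere.

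Since $\Phi$ is convex and decreasing,

$$\mathbb EU(C(t))\ge\Phi(ze^{\delta t}),\qquad u\ge u^0(z)\triangleq\int_0^\infty e^{-\beta t}\Phi(ze^{\delta t})\,dt. \tag{5.9}$$

Bounding $\Phi$ below by its tangent at $z$ shows that $u^0(z)>-\infty$ and that

$$\mu\le\frac\delta r\,z\,T(c). \tag{5.10}$$

If $\delta\le0$, then $\mu\le0$. This proves the second inequality in (5.8) for $\delta\le0$, and the first for $\delta=0$.

*The case $\delta<0$.* Let $(u,y)\in NT$ and define

$$\Lambda\triangleq\mathbb E\int_0^\infty e^{-\beta t}Z(t)\,T(C(t))\,dt>0.$$

We show that $|\delta|\Lambda\le-\mu$ and $R\ge z/\Lambda$. Together these give $P\le\delta$.

Fix $h>0$. On any progressively measurable subset of $\{C>1/n\}$, the agent may reduce consumption by $\varepsilon$ and consume the saving, with interest, $h$ time units later. Optimality therefore implies

$$\mathbb E[Z(t+h)\mid\mathcal F(t)]\le e^{\delta h}Z(t)\quad\text{for a.e. }t.$$

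The tangent inequality for $\Phi$ at $Z(t)$ gives

$$\mathbb EU(C(t+h))\ge\mathbb EU(C(t))+(1-e^{\delta h})\,\mathbb E\big[Z(t)T(C(t))\big].$$

Integrate against $e^{-\beta t}dt$, and use $\mathbb EU(C(t))\ge\Phi(z)$ on $[0,h]$, which follows from (5.9). The result is

$$(1-e^{\delta h})\Lambda\le-\mu\,(e^{\beta h}-1)/\beta.$$

Letting $h\downarrow0$ proves the first claim.

Next let $C'$ be optimal from $(x-\varepsilon,y)$. The plan $C+\theta(C'-C)$ is admissible from $(x-\theta\varepsilon,y)$. Letting $\theta\downarrow0$, monotone convergence gives

$$\mathbb E\int_0^\infty e^{-\beta t}Z(C'-C)\,dt\le-z\varepsilon.$$

For $j\ge1$ we have $U(C')\le\widetilde U(jZ)+jZC'$ and $U(C)=\widetilde U(Z)+ZC$. Since $\widetilde U''$ is decreasing, Taylor's theorem and (2.4) yield

$$U(C')-U(C)\le\tfrac12(j-1)^2Z\,T(C)+jZ(C'-C).$$

Integrating and choosing $j=1+z\varepsilon/\Lambda$, we find

$$v(x-\varepsilon,y)\le u-z\varepsilon-\frac{z^2\varepsilon^2}{2\Lambda}.$$

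Hence $zR=-v_{xx}\ge z^2/\Lambda$, which is the second claim.

*The case $\delta>0$.* The function $u^0$ is a decreasing $C^1$ bijection from $(0,\infty)$ onto $J$, and

$$\delta\zeta\,(u^0)'(\zeta)=\beta u^0(\zeta)-\Phi(\zeta)<0.$$

Let $z^0$ be its inverse. Put $m(u)=\Phi(z^0(u))-\beta u>0$ and $t(u)=-\delta^{-1}\log z^0(u)$. Then $t$ maps $J$ onto $\mathbb R$, and $t'=1/m$. By (5.9), $z\ge z^0(u)$ and $\mu\le m(u)$.

Fix $u_1<u_2$ in $J$, and define the barrier

$$\Theta(u)\triangleq\delta+\frac1{t(u_2)-t(u)},\qquad u_1\le u<u_2.$$

It satisfies $\Theta'=(\Theta-\delta)^2/m$. Since $-K\le\mu/z\le m/z^0$ and $w\le w(u,0)+\lambda y$, we have

$$\mu^+\rho/z\le k(y^{-1}+y^{-2})\quad\text{on }[u_1,u_2]\times(0,\infty).$$

By Lemma 5.1, the section of $NT$ at each fixed $u$ is a nonempty interval. The sections at fixed $y$ are open. A partition of unity therefore gives a $C^1$ function $\tilde y$ on $[u_1,u_2]$ whose graph lies in $NT$. For $\varepsilon>0$ consider

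$$\Psi(u,y)\triangleq\frac{\mu^+\rho}z-\Theta(u)-\varepsilon\big(y^{-3}+3y\,\tilde y(u)^{-4}\big).$$

If $\Psi$ is positive somewhere on $[u_1,u_2)\times(0,\infty)$, it attains its maximum at some point $(u,y)$. There $\mu>0$ and $P>\Theta>\delta$, and $y$ is bounded independently of $\varepsilon$. There are three possibilities.

Suppose first that $(u,y)\in NT$. Then $R_u>0$ by (5.7), and $T(c)R>r$ by (5.10). Since $\mu_u=T(c)R-\beta$,

$$P_u=\frac Rz\big(T(c)R-\beta+P\big)+\frac{\mu R_u}z>\frac{P(P-\delta)}{\mu}\ge\frac{\Theta(\Theta-\delta)}m=\Theta'+\frac{\delta(\Theta-\delta)}m .$$

The last term is bounded away from zero on $[u_1,u_2)$, while the $u$-derivative of the penalty is $O(\varepsilon)$. So $\Psi_u>0$ for small $\varepsilon$, a contradiction.

Suppose next that $q^+(u,y)=\lambda$. Then $q_u^+=0$, and (5.4) and (5.6) give $\partial_y^+z=0$ and $\partial_y^+\rho\ge0$. Also $y<\tilde y(u)$. Hence

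$$\partial_y^+\Psi\ge3\varepsilon\big(y^{-4}-\tilde y^{-4}\big)>0,$$

again a contradiction. Finally, if $q^-(u,y)=-\lambda$, the same reasoning gives $y>\tilde y(u)$ and $\partial_y^-\Psi<0$, which is also impossible at a maximum.

Thus $\Psi\le0$ for all small $\varepsilon$. Let $\varepsilon\downarrow0$ and then $u_2\uparrow\overline u$. We obtain $\mu^+\rho/z\le\delta$ at the arbitrary level $u_1$. Since $\rho=R\ge0$ on $NT$, both parts of (5.8) follow. ◇

### 5.3 Proof of Theorem 4.1

Fix $y>0$, let $q$ be $q^+$ or $q^-$, and use $x=w(u,y)$ as the variable. Equation (5.5) becomes

$$\tfrac s2q_{xx}+\nu q_x=\Delta,\qquad\nu\triangleq-\tfrac s2\rho-\frac\mu z=rx+\alpha y-c-s\rho. \tag{5.11}$$

By Proposition 3.1, $z\to0$ as $x\to\infty$. By (5.9), $z\to\infty$ as $u\downarrow\underline u$, uniformly in $y$.

*Step 1: no interval of the no-trade section reaches $x=\lambda y$.* On such an interval, (5.7) is equivalent to

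$$\tfrac s2z_{xx}+(rx+\alpha y-c)z_x=\delta z.$$

Near $x=\lambda y$ this is a linear equation with bounded coefficients. Its solutions are bounded there, whereas $z\to\infty$.

*Step 2: $q$ is nondecreasing.* Let $(x',x'')$ be a maximal interval on which $q_x<0$. It lies in $NT$, so $x'>\lambda y$ and $q_x(x')=0$. By (5.11), $\Delta(x')\le0$. By Proposition 5.4, $\Delta$ is strictly decreasing on the interval. If $x''<\infty$, then (5.11) gives $\Delta(x'')\ge0$, a contradiction.

If $x''=\infty$, put $g=-q_x$ and $\ell=rx+\alpha y\ge\nu$. The function $g$ is positive and integrable, and $\frac s2g'+\ell g\ge\varepsilon>0$ for large $x$. Divide by $\ell$ and integrate by parts. The left side stays bounded along a sequence on which $g\to0$, while $\int dx/\ell$ diverges. This is again a contradiction.

*Step 3: $q$ takes both values $\pm\lambda$.* If $q\equiv\lambda$, then $w(u,0)=w(u,y)+\lambda y\ge2\lambda y$ for all $u$, which is false. By Steps 1 and 2, $q=-\lambda$ for $x$ near $\lambda y$.

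For the other end we need an estimate. Put $\varepsilon_0=(\alpha-r\lambda)/2$, and suppose that $|q|<\lambda$ and $\sigma^2yR\le\varepsilon_0$ on $[x',x'']$. Then $\Delta\le-\varepsilon_0$ there. Multiply (5.11) by $R$, and use $R_x\le0$, $q_x\ge0$ and $P\le\delta$:

$$-\varepsilon_0R\ge R\Delta\ge\tfrac s2(Rq_x)_x-\Big(\delta^++\frac{\varepsilon_0^2}{2\sigma^2}\Big)q_x .$$

Since $R=-(\log z)_x$, integration gives

$$\log\frac{z(x')}{z(x'')}\le\frac y2\,q_x(x')+k_0, \tag{5.12}$$

where $k_0$ does not depend on $y$, $x'$ or $x''$.

Now suppose $q<\lambda$ for all $x$. Either $q\equiv-\lambda$, or $|q|<\lambda$ for all large $x$. In the first case $\rho$ is bounded away from zero by (5.3). In the second case $\rho=R$ is nonincreasing. Its limit is positive, since otherwise (5.12) would contradict $z\to0$.

In both cases, then, $R\ge\rho\ge\varepsilon>0$ for large $x$. Hence $c_x=T(c)R\to\infty$, and

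$$\mu/z=c-rx-\alpha y+\tfrac s2\rho\to\infty.$$

This contradicts (5.8).

*Step 4: $q^+=q^-$.* By Steps 2 and 3, the no-trade section is a nonempty bounded interval $(x_S,x_B)$ with $x_S>\lambda y$. The difference $d=q^--q^+\ge0$ vanishes outside it. Inside it, (5.6) and (5.11) show that, almost everywhere, the left side of (5.11) is at least $\Delta$ for $q^-$ and at most $\Delta$ for $q^+$. Thus $\frac s2d_{xx}+\nu d_x\ge rd$, and the maximum principle gives $d=0$.

The convex function $w$ is therefore $C^1$ for $y>0$. Statements (i) and (ii) follow from Steps 2 and 3 and Proposition 5.4. Since $q$ is nondecreasing in $u$, so are $y_1^+$ and $y_2$.

*Step 5: $y_1>0$.* Suppose $y_1(u_0)\le0$, and take $u_1<u_2<u_3<u_0$. By Lemma 5.1 and Step 2, the no-trade section contains $[u_1,u_0]$ for all small $y>0$. On this interval $z$ is bounded as $y\downarrow0$, by convexity of $w$. Since $R=-z_u$ is nonincreasing, $R$ is bounded on $[u_2,u_0]$.

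At some point of $[u_2,u_3]$ we have $q_u\le2\lambda/(u_3-u_2)$. Applying (5.12) from that point gives

$$\limsup_{y\downarrow0}\ \log\frac{z(u_3,y)}{z(u_0,y)}\le k_0.$$

This is false when $u_3$ is close to $\underline u$.

So $y_1$ is positive and nondecreasing. Hence $w_y=-\lambda$ in a neighborhood of $\{y\le0\}$, and $v\in C^1(\mathcal S)$. ◇

### 5.4 Proof of Theorem 4.2

We first show that, for every $y>0$,

$$\Delta(x_S)>0>\Delta(x_B). \tag{5.13}$$

The weak inequalities are (5.6). Suppose $\Delta(x_S)=0$. Then $g=q+\lambda$ is positive on $(x_S,x_B)$ and satisfies

$$\tfrac s2g_{xx}+\nu g_x-rg=\sigma^2y\big(R-R(x_S+)\big)\le0,\qquad g(x_S)=g_x(x_S)=0.$$

This contradicts Hopf's lemma. At $x_B$ the same argument applies to $\lambda-q$.

Since $\Gamma$ is $C^2$, the functions $f$, $f_u$ and $f_{uu}$ are $C^2$ in all variables. They are defined for $u$ in a neighborhood of $[u_S(y_0),u_B(y_0)]$ and for $(y,\gamma)$ near $(y_0,\gamma(y_0))$. By Lemma 5.3, $\gamma'=-(q,q_u)(u_0,y)$. This derivative is continuous, because $q$ is continuous and is locally bounded in $C^{1,1}$ as a function of $u$. On the no-trade section, uniqueness for ordinary differential equations gives $w=f$, and hence $q=Q$ with $\eta=\gamma'(y)$.

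By (5.13), at $y=y_0$ we have $Q_{uu}(u_S)>0>Q_{uu}(u_B)$. Thus $Q_u<0$ at points just outside the section, and this persists for $y$ near $y_0$. Since $q_u\ge0$, the nearby sections cannot reach these points. As $NT$ is open, it follows that $u_S$ and $u_B$ are continuous at $y_0$. Equations (4.2) hold because $q(\cdot,y)$ is $C^1$ and is extremal at both thresholds.

The Jacobian of (4.2) is block triangular, since $Q_u(a)=Q_u(b)=0$. One diagonal block has the nonzero entries $Q_{uu}(a)$ and $Q_{uu}(b)$. The other is the derivative of $(Q(a),Q(b))$ with respect to $\eta$. A vector in its kernel gives a solution of

$$\tfrac s2(z^2g_u)_u-\mu g_u=rg,\qquad g(a)=g(b)=0.$$

Since $r>0$, this solution vanishes, and so does the vector, which is minus its Cauchy data at $u_0$. The implicit function theorem now gives (4.3). In particular $\gamma$ is $C^2$ and $u_S,u_B$ are $C^1$. The remaining assertions follow. ◇

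### 5.5 Proof of Theorem 4.3

By Theorems 4.1 and 4.2, the closure $\overline{NT}$ of $NT$ in $\mathcal S$ is $\{y>0,\ x_S(y)\le x\le x_B(y)\}$. Formula (5.2) extends to $y\le0$, because $y_1>0$. Expanding $\mathcal Gw$ in $y$ about $\hat y$, where it vanishes, we find

$$\mathcal Gw=(y-\hat y)\,\Delta(u,\hat y)+\tfrac12\sigma^2R\,(y-\hat y)^2\quad\text{a.e.}$$

By (5.13), this is locally bounded away from zero outside $\overline{NT}$. So there is a continuous function $\chi\ge0$ on $\mathcal S$, positive outside $\overline{NT}$, with $\mathcal Lv\ge\chi$ almost everywhere.

Take an optimal policy. Its consumption is positive almost everywhere, so neither the state nor its left limits reach $\partial\mathcal S$. Therefore the exit times from an exhausting sequence of compact subsets of $\mathcal S$ tend to infinity.

Apply Itô's formula to mollifications of $v$ before such an exit time, capped at a constant. We can pass to the limit because $v$ is $C^1$ and $v_{xx}$ is locally bounded. Comparison with the dynamic programming principle shows that the following nonnegative quantities vanish:

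$$\int\chi\,dt,\qquad\int\big(\widetilde U(v_x)+Cv_x-U(C)\big)dt,\qquad\int(\lambda v_x-v_y)\,dL^c,\qquad\int(\lambda v_x+v_y)\,dM^c,$$

and the total decrease of $v$ at jumps. Here $L^c$ and $M^c$ are the continuous parts of $L$ and $M$.

The first term and right-continuity keep the state in $\overline{NT}$. The second identifies $C$. The remaining terms show that purchases occur only where $q=\lambda$ and sales only where $q=-\lambda$. Within $\overline{NT}$, these sets are the two threshold curves. ◇

### 5.6 Proof of Theorem 4.4

For small $\varepsilon$, condition (2.3) holds, and Section 5.1 applies. By (3.2), for every $\zeta>0$,

$$v(x,y)\le\zeta x+\mathbb E\int_0^\infty e^{-rt}\,\widetilde U(\zeta\xi(t))\,dt.$$

As $\varepsilon\downarrow0$ we have $\xi(t)\to1$. Also $\widetilde U(\zeta\xi)\le k(1+\xi^{-(1-p)/p})$, and this bound is uniformly integrable. Fatou's lemma, minimization over $\zeta$, and (3.1) give $v(x,y)\to U(rx)/r$.

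Fix $y>0$ and put $c^*(u)=U^{-1}(ru)$. By convexity, $z\to U'(c^*)$ locally uniformly in $u$. Hence $c\to c^*$ and $\mu\to0$ locally uniformly, and $R\,du$ converges weakly on compact intervals to $R^*du$, where $R^*=r/T(c^*)$.

Suppose $q=q^+(\cdot,y)$ is less than $\lambda$ on an open interval $E$, along a sequence $\varepsilon\downarrow0$. By (5.3) and (5.5),

$$\tfrac s2(z^2q_u)_u-\mu q_u\le\sigma^2yR-\alpha+rq\quad\text{a.e. on }E. \tag{5.14}$$

Multiply by $\phi/\varepsilon$, where $\phi\ge0$ is smooth with compact support in $E$, and integrate. Recall that $|q|\le\kappa\varepsilon/r$.

The first term equals $\frac12y^2\int q\,(z^2\phi')'du$, which tends to zero. The second equals $\varepsilon^{-1}\int q\,(\mu\phi)'du$. Since $|\mu_u|\le T(c)R+r$, its absolute value is at most $2\kappa\int\phi\,du+o(1)$. Therefore

$$\int(yR^*-1+3\kappa)\,\phi\,du\ge0.$$

If instead $q>-\lambda$ on $E$, then (5.3) and (5.5) reverse the inequality in (5.14), and we obtain $\int(yR^*-1-3\kappa)\,\phi\,du\le0$.

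Since $U$ does not have DARA, $R^*$ takes a larger value at some point than at an earlier one. We can therefore choose an open interval $E'$, an open interval $E''$ to its right, numbers $y'>y''>0$, and $\kappa\in(0,1)$ such that

$$y'R^*<1-3\kappa\ \text{ on }E',\qquad y''R^*>1+3\kappa\ \text{ on }E''.$$

For all small $\varepsilon$ there must then be points $u'\in E'$ and $u''\in E''$ with $q^+(u',y')=\lambda$ and $q^+(u'',y'')=-\lambda$. Thus $y_1(u')\ge y'>y''\ge y_2(u'')$. ◇

### 5.7 Proof of Theorem 4.5

Regard all quantities as functions of $x$, with $y=\bar y(\bar x)$ fixed. By Lemma 3.3 and concavity, $(v,v_x)\to(v_0,v_0')$ locally uniformly, and $R\,dx\to R_0\,dx$ weakly. By (3.5), locally uniformly,

$$\rho\to\rho_0\triangleq\frac\alpha s(2y-\bar y),\qquad\Delta\to\alpha\Big(1-\frac{\bar y}y\Big).$$

The limit of $\Delta$ is positive just to the left of $\bar x$ and negative just to the right. So (5.6) gives $\liminf x_B\ge\bar x$ and $\limsup x_S\le\bar x$.

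On the no-trade section $R=\rho$, whereas $\rho_0<R_0$ wherever $\bar y\ne y$. Hence the section cannot contain a fixed interval near $\bar x$ along any sequence $\lambda\downarrow0$. It follows that both thresholds converge to $\bar x$.

Let $P_0=(\Phi(v_0')-\beta v_0)R_0/v_0'$. Differentiating (3.5) gives $\delta-P_0=\alpha\bar y'/2$. Since $\rho_0(\bar x)=R_0(\bar x)$, equation (5.7) shows that, uniformly on the section,

$$R_x=\frac2s(P-\delta)\to-\frac{\alpha\,\bar y'(\bar x)}s.$$

In particular, $\nu$ and $\nu_x=r-T(c)R-sR_x$ are bounded there.

Put $h=x_B-x_S$ and $g(\theta)=h^{-2}q_x(x_S+h\theta)$ for $0\le\theta\le1$. Differentiating (5.11), we obtain

$$\tfrac s2g''+h\nu g'+h^2(\nu_x-r)g=\sigma^2yR_x,\qquad g(0)=g(1)=0.$$

Since $h\to0$, the solution converges uniformly:

$$g(\theta)\to\frac{\alpha\,\bar y'(\bar x)}{\sigma^2y^3}\,\theta(1-\theta).$$

Finally, $q$ rises by $2\lambda$ across the section, so

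$$\frac{2\lambda}{h^3}=\int_0^1g\,d\theta\to\frac{\alpha\,\bar y'(\bar x)}{6\sigma^2y^3}.$$

This is (4.4). ◇
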